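# Error bounds for infinite families of nonexpansive mappings and the volume entropy of their common fixed point set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C\subset\mathbb R^d$ be compact and convex, and let $\{T_k\}_{k=1}^\infty$ be nonexpansive mappings on $C$ whose common fixed points form a convex body $F$ in the interior of $C$. Assume that

$$\sup_k\|x-T_kx\|\ge\gamma\operatorname{dist}(x,F),\quad\forall x\in C,$$

with $\gamma>0$. Let $e$ be half the upper volume entropy of the Hilbert geometry of $F$. We prove that $t^{-e-o(1)}$ of the mappings retain this bound, up to a constant, at all distances greater than $t$. For every $F$, some family shows that the exponent $e$ cannot be lowered. Suitably weighted averages satisfy a Hölder error bound with any exponent greater than $1+e$, and this threshold is sharp for every $F$ when $d\le4$. For projections and proximal mappings, $e$ can be replaced by the facet approximability of $F$, which may be smaller from dimension four on. As an application, with suitable order, weights and parameters, an algorithm of He and Guo finds the minimum norm solution of hierarchical fixed point problems over such families.

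*Key–Words:* Nonexpansive mapping, Error bound, Hierarchical fixed point, Hilbert geometry, Volume entropy

## 1 Introduction

Let $C$ be a compact convex subset of $\mathbb R^d$, $d\ge2$. A mapping $T:C\to\mathbb R^d$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. It is firmly nonexpansive if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in C$.

Let $\mathcal T=\{T_k\}_{k=1}^\infty$ be a family of nonexpansive mappings, put $F=\bigcap_k Fix(T_k)$, and let $S:C\to C$ be nonexpansive. The associated hierarchical fixed point problem is to find

$$x^*\in F\quad\text{such that}\quad\langle (I-S)x^*,x^*-x\rangle\le0,\quad\forall x\in F.\tag{1}$$

Extending the work of Yao, Chen and Xu [2], He and Guo [1] took weights $\omega_k>0$ with $\sum_k\omega_k=1$ and replaced the customary $W$-mapping by

$$L_n=\frac{\omega_1T_1+\cdots+\omega_nT_n}{\omega_1+\cdots+\omega_n},\qquad L=\lim_{n\to\infty}L_n.\tag{2}$$

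They showed that the iteration

$$x_{n+1}=P_C[\beta_n(1-\alpha_n)Sx_n+(1-\beta_n)L_nx_n],\quad n\ge1,\tag{3}$$

converges to the minimum norm solution of (1). Besides conditions on the parameters, they assume the Senter–Dotson bound [3]

$$\|x-L_nx\|\ge\gamma\operatorname{dist}(x,F).\tag{4}$$

If (4) holds for even one $n$, then $F=\bigcap_{k\le n}Fix(T_k)$, so all but finitely many constraints are redundant. For a truly infinite family, $L_n$ can control the distance to $F$ only down to some scale depending on $n$. This raises our question: *how many mappings are needed to reach a given scale, and what property of $F$ decides this?*

Throughout, $F$ is a convex body (compact, convex, with interior points) contained in the interior of $C$. We call $\mathcal T$ *regular for $F$* if its common fixed point set is $F$ and, for some $\gamma>0$,

$$\sup_k\|x-T_kx\|\ge\gamma\operatorname{dist}(x,F),\quad\forall x\in C.\tag{5}$$

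For metric projections, (5) is automatic. In general some such assumption is needed, because all the $T_k$ might equal one badly conditioned mapping.

We attach two exponents to $\mathcal T$. Let $\sigma(\mathcal T)$ be the infimum of those $q>0$ for which, after some reordering and with some $c>0$,

$$\max_{k\le n}\|x-T_kx\|\ge c\operatorname{dist}(x,F)\quad\text{for all large }n\text{ and all }x\in C\text{ with }\operatorname{dist}(x,F)\ge n^{-1/q}.\tag{6}$$

Let $\pi(\mathcal T)$ be the infimum of those $q>0$ for which some weights and some $c>0$ give

$$\|x-Lx\|\ge c\operatorname{dist}(x,F)^{1+q},\quad\forall x\in C.\tag{7}$$

Two invariants of $F$ enter the answer. Place the origin inside $F$. Let $V(\varrho)$ be the Busemann volume of the ball of radius $\varrho$ about the origin in the Hilbert metric of $F$. Let $M(t)$ be the least number of facets of a polytope $P$ with $F\subset P\subset(1+t)F$. Put

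$$e(F)=\limsup_{\varrho\to\infty}\frac{\log V(\varrho)}{2\varrho},\qquad a(F)=\limsup_{t\to0}\frac{\log M(t)}{\log(1/t)}.$$

Thus $2e(F)$ is the upper volume entropy of $F$, and $a(F)$ is its upper facet approximability. We prove the following.

- Every regular family satisfies $\pi\le\sigma\le e(F)$ (Theorem 7).
- For every $F$, some regular family has $\sigma=e(F)$. If $d\le4$, it also has $\pi=e(F)$ (Theorem 8).
- Regular families of projections or proximal mappings satisfy $\sigma\le a(F)$. Projections onto half-spaces always have $\pi=\sigma=a(F)$ (Theorem 9).

For the product of two discs, $a=1/2$ and $e=1$. General nonexpansive mappings can therefore be strictly worse than projections with the same common fixed points. The restriction $d\le4$ cannot simply be removed, since the statement about $\pi$ fails for $d=8$. We do not determine the worst value of $\pi$ for general bodies when $d\ge5$.

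Error bounds for combinations of finitely many mappings are studied in [4–6]. Reich and Zalas [7] treat infinitely many projections onto subspaces, and [8] gives weight-dependent rates for $W$-mappings. Marino and Xu [9] use a Hölder bound as a hypothesis for hierarchical problems.

On the geometric side, we build on the work of Dudley [10] and of Schneider and Wieacker [11] on polytope approximation. Following [12], Vernicos and Walsh [13] proved that $e(F)$ is the growth exponent of the least number of maximal flags of an approximating polytope, and that $e(F)\le(d-1)/2$. Polytopes have $e=0$, balls attain the maximum, and intermediate values occur [14]. Nets in the Hilbert metric are an established tool for approximating convex bodies [15, 16]. We know of no earlier link between this entropy and fixed point residuals.

We use the following notation.

- $A_k=I-T_k$.
- $h_F$ is the support function of $F$, and $F^\circ=\{u:h_F(u)\le1\}$.
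- A dyadic number is an integer power of $2$.
- The letters $c,c'$ denote positive constants that may change from line to line.

## 2 Preliminaries

Except in Theorem 12, we translate so that $B(0,r)\subset F\subset C\subset B(0,R)$. Put $\tau(x)=\min\{s\ge0:x\in(1+s)F\}$ and $\Sigma_t=\{x:\tau(x)=t\}$ for $t>0$. Then

$$r\tau(x)\le\operatorname{dist}(x,F)\le R\tau(x).$$

If $T$ is nonexpansive and $A=I-T$, then

$$\tfrac12\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle.\tag{8}$$

If $T$ also fixes every point of $F$, taking $y\in F$ gives

$$\|Ax\|\le2\operatorname{dist}(x,F),\qquad\langle Ax,x\rangle\ge h_F(Ax)+\tfrac12\|Ax\|^2\ge r\|Ax\|.\tag{9}$$

**Lemma 1** [18] *A firmly nonexpansive mapping on a nonempty subset of $\mathbb R^d$ has a firmly nonexpansive extension to $\mathbb R^d$ with values in the closed convex hull of its range.*

**Lemma 2** [19] *Let $0\le a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, where $\gamma_n\in(0,1)$ and $\sum_n\gamma_n=\infty$. Then $a_n\to0$.*

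Fix $t>0$. For $u\in F^\circ$ and $x,y\in(1+t)F$, define

$$\ell_u(x)=1+2t-\langle u,x\rangle\ge t,\qquad\Phi_t(x,y)=\max_{u\in F^\circ}\frac{\ell_u(y)}{\ell_u(x)},\qquad\|v\|_x=\max_{u\in F^\circ}\frac{|\langle u,v\rangle|}{\ell_u(x)}.$$

Then $1\le\Phi_t(x,z)\le\Phi_t(x,y)\Phi_t(y,z)$ and $\|y-x\|_x\le\Phi_t(x,y)$. The Hilbert distance in $(1+2t)F$ is $\frac12\log[\Phi_t(x,y)\Phi_t(y,x)]$.

Put $\Delta_t(x,y)=\max\{\Phi_t(x,y),\Phi_t(y,x)\}$. A set is *$\Lambda$-separated* if $\Delta_t\ge\Lambda$ for any two of its points. Let $N(t)$ be the largest size of a $2$-separated subset of $\Sigma_t$.

**Lemma 3** *Let $0<\delta\le1\le\Lambda$.*

*(i) A $(1+\delta)$-separated subset of $\{y:\Delta_t(x,y)\le\Lambda\}$ has at most $(3\Lambda^2/\delta)^d$ points.*

*(ii) A $(1+\delta)$-separated subset of $(1+t)F\setminus F$ has at most $c_\delta N(t)$ points. Moreover, $\Sigma_t$ contains a $\Lambda$-separated set with at least $(3\Lambda^2)^{-d}N(t)$ points.*

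*(iii) $N(t)\le ct^{-d}$ for $t\le1$, and $\limsup\log N(t)/\log(1/t)=e(F)$ as $t\to0$ through dyadic values.*

**Proof:** (i) The points satisfy $\|y-x\|_x\le\Lambda$. If $\Phi_t(y,z)\ge1+\delta$, then some $u$ satisfies $\langle u,y-z\rangle\ge\delta\ell_u(y)\ge\delta\ell_u(x)/\Lambda$. Hence $\|y-z\|_x\ge\delta/\Lambda$, and a comparison of volumes gives the bound.

(ii) Moving a point of $(1+t)F\setminus F$ radially to $\Sigma_t$ changes each $\ell_u$ by at most $tR/r$. So the point is within $\Delta_t\le2(1+R/r)$ of a member of a largest $2$-separated subset of $\Sigma_t$. Now apply (i). For the second assertion, select points greedily from that subset and use (i) again.

(iii) Points that are $2$-separated are at Euclidean distance at least $rt$, which gives the first bound.

Dilation by $(1+2t)^{-1}$ is an isometry onto the Hilbert geometry of $F$. It maps $\Sigma_t$ to a surface whose points are at distance $\frac12\log(1/t)+O(1)$ from the origin. Every interior point of $F$ is within bounded radial distance of such a surface with $t\le1$ dyadic. Hilbert balls of a fixed radius have volumes between two positive constants [20]. Consequently

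$$N(t)\le cV\big(\tfrac12\log\tfrac1t+c\big),\qquad V(\varrho)\le c\sum_{\substack{t\text{ dyadic}\\ c'\exp(-2\varrho)\le t\le1}}N(t).$$

The formula for $e(F)$ follows. □

The next lemma provides approximate normals that detect the asymmetric quantity $\Phi_t$.

**Lemma 4** *Let $0<s\le t\le1/2$ and $y\in\Sigma_s$. Choose $u_y\in F^\circ$ with $\langle u_y,y\rangle=1+s$, and put*

$$b_y(z)=\frac{\ell_{u_y}(z)+s\Phi_t(y,z)}{t}\ge1,\qquad z\in(1+t)F.$$

*There is a vector $n_y$ with $\|n_y\|\le3/r$ and $\langle n_y,y\rangle\ge2$ such that*

*(i) $\langle n_y,y-z\rangle\ge t\big(b_y(z)/(d+1)-4\big)$ for $z\in(1+t)F$;*

*(ii) $\langle n_y,y-z\rangle\ge s/2$ for $z\in(1+s/4)F$;*

*(iii) if $s=t$, then $b_y(z)\ge\Phi_t(y,z)$, and $|\langle n_y,v\rangle|\le3t\,\Phi_t(y,x)\|v\|_x$ for all $x\in(1+t)F$ and $v\in\mathbb R^d$.*

**Proof:** The polar body of $(1+2t)F-y$ is $G=\{u/\ell_u(y):u\in F^\circ\}$. Let $\bar w$ be its centroid, so that $\|\bar w\|\le1/(rt)$.

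At $w=u/\ell_u(y)$, the affine function $1+\langle w,y-z\rangle$ equals $\ell_u(z)/\ell_u(y)$. It is therefore nonnegative on $G$, with maximum $\Phi_t(y,z)$. At the centroid of a convex body, a nonnegative affine function is at least $1/(d+1)$ times its maximum (see [13, Lemma 21]). Thus

$$\langle\bar w,y-z\rangle\ge\frac{\Phi_t(y,z)}{d+1}-1.$$

Set $n_y=s\bar w+2u_y$. Then $\|n_y\|\le3/r$, and the identity $\langle u_y,y-z\rangle=\ell_{u_y}(z)-2t+s$ gives (i). We also have

$$\langle n_y,y-z\rangle\ge-s+2(1+s-\langle u_y,z\rangle).$$

This gives (ii) and, with $z=0$, the bound $\langle n_y,y\rangle\ge2$.

Finally, if $s=t$, both $\bar w$ and $u_y/t$ belong to $G$. Every $w\in G$ satisfies $|\langle w,v\rangle|\le\Phi_t(y,x)\|v\|_x$, which gives (iii). □

The following count is the only place where $d\le4$ is used. Adding a point to its normal, as we do in the proof, is the idea behind Minty's parametrization and Dudley's construction [10].

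**Lemma 5** *Let $d\le4$. There are $\Lambda_0$ and $c$, depending only on $r$ and $R$, with the following property. Let $0<s\le t\le1/2$, let $x\in\Sigma_s$, and let $Y\subset\Sigma_t$ be $\Lambda_0$-separated. Then for all $K,Q\ge1$,*

$$\#\{y\in Y:b_x(y)\le K,\ \Phi_t(y,x)\le Q\}\le cK^2Q\,t/s.$$

**Proof:** For the points being counted, write $y-x=v_y+\kappa_yx$ with $v_y\in u_x^\perp$. Since $\ell_{u_x}(y)\le Kt$, we have $-Kt\le\kappa_y\le2t$. Divide the points into at most $4K$ classes, in each of which $\kappa_y$ varies by at most $t$. We show that each class has at most $cKQt/s$ points.

Since $\|y-x\|_x\le\Phi_t(x,y)\le Kt/s$ and $\|x\|_x\le c/t$, we have $\|v_y\|_x\le cKt/s$. Let $y\ne z$ be in one class and let $\mu,\mu'\in[1,2]$. Lemma 4 gives

$$\langle\mu n_y-\mu'n_z,v_y-v_z\rangle\ge t\Big(\frac{\Lambda_0}{d+1}-16-\frac{24R}{r}\Big)\ge t,$$

provided $\Lambda_0$ is large enough.

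By John's theorem, $u_x^\perp$ has a Euclidean norm $|\cdot|$ within a factor $\sqrt3$ of $\|\cdot\|_x$. Rescale $v_y$ and the functional $\langle n_y,\cdot\rangle/t$ by reciprocal factors, and use Lemma 4(iii). We obtain vectors $p_y,m_y$ in a Euclidean space of dimension $d-1$ with

$$|p_y|\le1,\qquad|m_y|\le cKQt/s,\qquad\langle\mu m_y-\mu'm_z,p_y-p_z\rangle\ge1.$$

At most one point has $|m_y|<1/4$. For dyadic $\rho\ge1/4$, consider the points with $\rho\le|m_y|<2\rho$ and the segments $\{p_y+\mu m_y/\rho:1\le\mu\le2\}$. These segments have length at least $1$ and lie in the ball of radius $5$. By $|p+m|^2\ge4\langle p,m\rangle$, their mutual distances are at least $2\rho^{-1/2}$.

Their open $\rho^{-1/2}$-neighbourhoods are therefore disjoint, and each has volume at least $c'\rho^{-(d-2)/2}$. So there are at most $c\rho^{(d-2)/2}$ such points, which is $O(\rho)$ because $d\le4$. Summing over $\rho$ finishes the proof. □

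**Lemma 6** *Let $\mathcal T$ have common fixed point set $F$, let $p\in\{1,2\}$, and let $0<q'<q<\tilde q$.*

*(i) Suppose that for every dyadic $t$ there is a set $J_t$ of at most $ct^{-q'}$ indices such that $\max_{k\in J_t}\|A_kx\|\ge c'\operatorname{dist}(x,F)^p$ whenever $x\in C$ and $t/2<\tau(x)\le t$. Then, after reordering,*

$$\max_{k\le n}\|A_kx\|\ge c'\operatorname{dist}(x,F)^p\quad\text{for all large }n\text{ and all }x\in C\text{ with }\operatorname{dist}(x,F)\ge n^{-1/q}.\tag{10}$$

*(ii) Suppose that (10) holds and that $\omega_k$ is proportional to $k^{-\tilde q/q}$. Then $\|x-L_nx\|\ge c\operatorname{dist}(x,F)^{p+\tilde q}$ for the same $n$ and $x$, and $L$ satisfies this bound on all of $C$.*

*In particular, $\pi(\mathcal T)\le\sigma(\mathcal T)$.*

**Proof:** (i) Only values of $t$ below a fixed bound matter, since $C$ is bounded. List the sets $J_t$ in order of decreasing $t$. Add the index $i$ to the $i$-th set, so that every index occurs, and delete repetitions. The members of $J_t$ then appear within the first $O(t^{-q'})$ positions. For $t\ge n^{-1/q}/R$ and large $n$, this is at most $n$.

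(ii) By (9), the terms of the average cannot cancel:

$$R\|x-L_nx\|\ge\langle x-L_nx,x\rangle\ge r\sum_{k\le n}\omega_k\|A_kx\|.$$

Apply (10) with the least admissible integer $n'$ for the given $x$. Then $n'\le n$ and $n'\le c\operatorname{dist}(x,F)^{-q}$, so $\omega_k\ge c'\operatorname{dist}(x,F)^{\tilde q}$ for $k\le n'$. This proves the bound for $L_n$. Letting $n\to\infty$ gives the bound for $L$. □

## 3 Main results

We begin with the upper bound. It rests on the fact that all nonexpansive mappings fixing $F$ have equicontinuous residuals in a Hilbert metric.

**Theorem 7** *Let $\mathcal T$ be regular for $F$ with constant $\gamma$. For every $t>0$ there is a set $J_t$ of at most $cN(t)$ indices, with $c$ depending only on $d,r,R,\gamma$, such that*

$$\max_{k\in J_t}\|x-T_kx\|\ge\frac\gamma2\operatorname{dist}(x,F)\quad\text{whenever }x\in C,\ t/2<\tau(x)\le t.$$

*Consequently $\pi(\mathcal T)\le\sigma(\mathcal T)\le e(F)$.*

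**Proof:** *Step 1. If $x,y\in C\cap(1+t)F$ and $\Delta_t(x,y)\le1+\delta$, then*

$$\|A_kx-A_ky\|\le4Rt\sqrt\delta\quad\text{for all }k.\tag{11}$$

Write $A=A_k$. If $Ax\ne0$, put $u=Ax/h_F(Ax)\in F^\circ$. By (9), $\langle u,x\rangle\ge1$, so $\ell_u(x)\le2t$. Hence

$$\langle u,x-y\rangle=\ell_u(y)-\ell_u(x)\le2\delta t.$$

Also $h_F(Ax)\le R\|Ax\|\le2R^2t$. Therefore $\langle Ax,x-y\rangle\le4R^2\delta t^2$, which also holds if $Ax=0$. Adding the same inequality with $x$ and $y$ exchanged and using (8), we get (11).

*Step 2. Selection of the indices.*

Choose $\delta\in(0,1]$ with $8R\sqrt\delta\le\gamma r/8$. Let $Z$ be a maximal $(1+\delta)$-separated subset of $\{x\in C:t/2<\tau(x)\le t\}$. By Lemma 3(ii), $\#Z\le cN(t)$. For each $y\in Z$, put into $J_t$ an index $k$ with

$$\|A_ky\|\ge\sup_i\|A_iy\|-\gamma rt/8.$$

Given $x$ as in the statement, take $y\in Z$ with $\Delta_t(x,y)\le1+\delta$ and its index $k$. Using (11) twice, we find

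$$\|A_kx\|\ge\sup_i\|A_ix\|-\gamma rt/4\ge\frac\gamma2\operatorname{dist}(x,F),$$

because $\operatorname{dist}(x,F)\ge rt/2$. The last assertion follows from Lemmas 3(iii) and 6. □

Next we show that the entropy is the correct exponent for every body.

**Theorem 8** *For every convex body $F$ in the interior of $C$, there is a family $\mathcal T$ of firmly nonexpansive mappings, regular for $F$, with $\sigma(\mathcal T)=e(F)$. If $d\le4$, this family also satisfies $\pi(\mathcal T)=e(F)$.*

**Proof:** By Theorem 7, only the lower bounds need proof. We proceed in five steps, writing $e=e(F)$.

*Step 1. Choice of the scales and test points.*

Put $K_0=9(d+1)$ and $\eta=r^2/36$. For $j\ge2$, put $\Lambda_j=K_0^{4j}$ and $\theta_j=1-1/j$. By Lemma 3 we can choose dyadic numbers $t_j\le1/2$ and $\Lambda_j$-separated sets $Y_j\subset\Sigma_{t_j}$ with

$$t_{j+1}\le t_j^{d+1}/4,\qquad\Lambda_j=t_j^{-o(1)},\qquad\#Y_j=t_j^{-e+o(1)}.$$

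Here and below, $o(1)$ refers to $j\to\infty$ and is uniform over the mappings constructed. For large $j$ we have $Y_j\subset C$.

*Step 2. Let $s\le1/2$ be dyadic and $x\in\Sigma_s$. There is a firmly nonexpansive $A^x:\mathbb R^d\to\mathbb R^d$, vanishing on $F$, with $\langle A^xx,x\rangle\ge2\eta s$, such that for each $j$ one of the following holds:*

*(a) $\|A^xy\|\le rt_j^{d+1}$ for all $y\in Y_j$;*

*(b) $t_j^{d+1}\le s\le t_j$, and $\|A^xy\|\le r\Lambda_j^2s\lambda_y$ for all $y\in Y_j$, where*

$$\lambda_y=\Phi_{t_j}(y,x)^{-\theta_j}\,b_x(y)^{-3}\le1$$

*and $b_x$ is taken from Lemma 4 with $t=t_j$.*

Suppose first that $s$ lies in none of the intervals $[t_j^{d+1},t_j]$. Set

$$A^xz=r^2\min\big\{s/2,\ (\langle u_x,z\rangle-1-s/2)_+\big\}\,u_x.$$

This mapping is firmly nonexpansive, vanishes on $(1+s/2)F$, has norm at most $rs/2$, and satisfies $\langle A^xx,x\rangle\ge r^2s/2$. For each $j$, either $s\ge2t_j$ or $s<t_j^{d+1}$. In both cases (a) holds.

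Now suppose that $t_j^{d+1}\le s\le t_j$, and drop the index $j$. Call $y\in Y$ *near* if $b_x(y)<K_0$ and $\Phi_t(y,x)<\Lambda$. Let $X$ consist of $x$ and the points of $Y$ that are not near. (If $x\in Y$, it is near.) For this definition only, give $x$ the coefficient $\lambda_x=1$, and put

$$Az=0\quad(z\in(1+s/4)F),\qquad Ay=\eta s\lambda_yn_y\quad(y\in X).$$

We check that $A$ is firmly nonexpansive on this domain. For $y\in X$ and $z\in(1+s/4)F$, Lemma 4(ii) gives

$$\langle Ay,y-z\rangle\ge\eta s^2\lambda_y/2\ge\|Ay\|^2.$$

Let $y\ne z$ belong to $X$, labelled so that $\lambda_y\ge\lambda_z$, and so that $y=x$ if $x$ is one of them. We claim that

$$\lambda_yb_y(z)+\lambda_zb_z(y)\ge K_0\lambda_y.\tag{12}$$

This is clear if $b_y(z)\ge K_0$, so assume $b_y(z)<K_0$. Then $\Phi_t(z,y)\ge\Lambda$. Indeed, if $y=x$, this holds because $z$ is not near. If $y\ne x$, it holds because $Y$ is $\Lambda$-separated and $\Phi_t(y,z)\le b_y(z)<\Lambda$. Moreover,

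$$\lambda_z\ge\lambda_y\,\Phi_t(z,y)^{-\theta}K_0^{-3}.$$

For $y=x$ this follows from the definition of $\lambda_z$. For $y\ne x$ it follows from

$$\Phi_t(z,x)\le\Phi_t(z,y)\Phi_t(y,x),\qquad b_x(z)\le\Phi_t(y,z)b_x(y)\le K_0b_x(y).$$

Since $b_z(y)\ge\Phi_t(z,y)$, we obtain $\lambda_zb_z(y)\ge\lambda_y\Lambda^{1-\theta}K_0^{-3}=K_0\lambda_y$. This proves (12).

By (12) and Lemma 4(i),

$$\langle Ay-Az,y-z\rangle\ge\eta st\lambda_y\Big(\frac{K_0}{d+1}-8\Big)=\eta st\lambda_y\ge\Big(\frac{6\eta s\lambda_y}{r}\Big)^2\ge\|Ay-Az\|^2.$$

Let $A^x$ be an extension of $A$ given by Lemma 1. Then $\|A^xz\|\le rs/12$ everywhere, and $\langle A^xx,x\rangle\ge2\eta s$ by Lemma 4.

For the index $j$, property (b) holds at the points that are not near by construction. It holds at the near points because $\lambda_y\ge\Lambda^{-2}$ there. For an index $i>j$, the mapping $A^x$ vanishes on $Y_i$. For $i<j$, we have $s<t_i^{d+1}$. So (a) holds for every $i\ne j$.

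*Step 3. Definition and regularity of the family.*

Let $\mathcal T$ consist of the mappings $I-A^x$, where $x$ runs through a countable dense subset of each $\Sigma_s$ with $s\le1/2$ dyadic. By equicontinuity, $\sup_k\langle A_kx,x\rangle\ge2\eta s$ on all of $\Sigma_s$.

Given $x'\in C\setminus F$, let $s$ be the largest dyadic number not exceeding $\min\{\tau(x'),1/2\}$. Let $x\in\Sigma_s$ be the point on the ray from $0$ through $x'$. Monotonicity gives $\langle A_kx',x\rangle\ge\langle A_kx,x\rangle$. Hence

$$\sup_k\|A_kx'\|\ge\eta s/R\ge c\operatorname{dist}(x',F).$$

Thus $\mathcal T$ is regular for $F$.

*Step 4. We have $\sigma(\mathcal T)\ge e$.*

Suppose that (6) holds for some order, with exponent $q$ and constant $c_0$. For large $j$, put $t=t_j$ and $n=\lceil(rt)^{-q}\rceil$. Every $y\in Y_j$ then satisfies $\|A_ky\|\ge c_0rt$ for some $k\le n$.

A mapping of type (a) does this at no point of $Y_j$. For a mapping $A^x$ of type (b), the inequality forces $(s/t)\lambda_y\ge c_0\Lambda_j^{-2}$. Therefore $t/s$, $b_x(y)$ and $\Phi_t(y,x)$ are all at most $t^{-o(1)}$. So is $\Phi_t(x,y)\le(t/s)b_x(y)$.

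By Lemma 3(i), each mapping serves at most $t^{-o(1)}$ points of $Y_j$. Hence $n\ge t^{-e+o(1)}$, and $q\ge e$.

*Step 5. If $d\le4$, then $\pi(\mathcal T)\ge e$.*

Let $j$ be large and $t=t_j$. We claim that

$$\sum_{y\in Y_j}\|A_ky\|\le t^{1-o(1)}\quad\text{for all }k.\tag{13}$$

In case (a) this follows from $\#Y_j\le ct^{-d}$. In case (b), group the points according to the dyadic sizes $K$ of $b_x(y)$ and $Q$ of $\Phi_t(y,x)$. Note that $Q\le c/t$. Lemma 5 yields

$$\sum_{y\in Y_j}s\lambda_y\le c\sum_{K,Q}sK^{-3}Q^{-\theta_j}\cdot K^2Q\,\frac ts\le c\,t^{1-1/j}\log\frac1t.$$

This proves (13).

For any weights, (13) implies $\sum_{y\in Y_j}\|y-Ly\|\le t^{1-o(1)}$. So some $y\in Y_j$ has $\|y-Ly\|\le t^{1+e-o(1)}$, while $\operatorname{dist}(y,F)\ge rt$. Therefore (7) forces $q\ge e$. □

If $C$ is a ball centred at a point of $F$, the mappings just constructed send $C$ into itself, as in [1].

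We say that $T$ is of *gradient type* if $I-T$ is the gradient of a convex function on $C$. Metric projections, proximal mappings and gradient steps are of this type. The covering and sampling arguments in the next proof follow ideas of Clarkson [17].

**Theorem 9** *Let $\mathcal T$ be regular for $F$.*

*(i) We always have $\pi(\mathcal T)\le1+a(F)$.*

*(ii) If every $T_k$ is of gradient type, then $\pi(\mathcal T)\le\sigma(\mathcal T)\le a(F)$.*

*(iii) If every $T_k$ is the projection onto a half-space, then $\pi(\mathcal T)=\sigma(\mathcal T)=a(F)$.*

**Proof:** *Step 1. A selection of at most $(d+1)M(t)$ mappings.*

Let $t\le1$ be so small that $C$ contains the $2Rt$-neighbourhood of $(1+t)F$. For each $x\in\Sigma_t$, choose $k(x)$ such that $v_x=A_{k(x)}x$ has norm at least $\gamma rt/2$. Put $w_x=v_x/h_F(v_x)$. By (9), $1<\langle w_x,x\rangle\le1+t$.

By compactness, there is a finite set $U$ of these vectors with $\max_{w\in U}\langle w,y\rangle>1$ on $\Sigma_t$. Comparing support functions, we get $\operatorname{conv}U\supset(1+t)^{-1}F^\circ$.

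Take a polytope $P=\{y:\langle u_i,y\rangle\le1,\ i\le M(t)\}$ between $F$ and $(1+t)F$. Then $u_i\in F^\circ$. By Carathéodory's theorem, each $u_i/(1+t)$ is a convex combination of at most $d+1$ members of $U$. Retain these members and their indices $k(x)$.

Let $y\in C$ with $\tau(y)\ge7t$, so that $1+\tau(y)\ge(1+t)^3$. Some $u_i$ satisfies $\langle u_i,y\rangle\ge(1+t)^2$. Hence some retained $w_x$ satisfies $\langle w_x,y\rangle\ge1+t$, and so

$$\langle v_x,y-x\rangle\ge0.\tag{14}$$

*Step 2. Proof of (i) and (ii).*

Put $k=k(x)$. By (8) and (14),

$$2R\|A_ky\|\ge\langle A_ky,y-x\rangle\ge\tfrac12\|A_ky-v_x\|^2.$$

It follows that $\|A_ky\|\ge ct^2$.

Suppose in addition that $A_k=\nabla g$. Normalize $g$ to vanish on $F$, so that $g\ge0$. Since $\nabla g$ is $2$-Lipschitz,

$$0\le g(x-v_x/2)\le g(x)-\|v_x\|^2/4.$$

Convexity and (14) now give

$$\|A_ky\|\operatorname{dist}(y,F)\ge g(y)\ge g(x)\ge ct^2.$$

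For points with $t'/2<\tau(y)\le t'$, apply these estimates with $t=t'/16$ if $t'$ is small, and with one fixed small $t$ otherwise. Lemma 6 with $p=2$ gives (i), and with $p=1$ it gives (ii).

*Step 3. Proof of (iii).*

Write the half-spaces as $H_k=\{y:\langle u_k,y\rangle\le1\}$ with $u_k\in F^\circ$, and suppose that (7) holds. For small $t$ and $y\in\Sigma_t$, we have $\|A_ky\|\le Rt$, and $A_ky=0$ when $y\in H_k$. Therefore

$$\sum_{k:\,y\notin H_k}\omega_k\ge ct^q.$$

Take a Euclidean $rt$-net of $\Sigma_t$ with $O(t^{-d})$ points. Sample $c't^{-q}\log(1/t)$ indices independently with probabilities $\omega_k$, where $c'$ is large. With positive probability, each net point lies outside some sampled half-space.

Each $y\in\Sigma_t$ then satisfies $\langle u_k,y\rangle>1-t$ for some sampled $k$. So the sampled half-spaces intersect in a polytope between $F$ and $\frac{1+t}{1-t}F\subset(1+3t)F$. Thus $M(3t)\le c't^{-q}\log(1/t)$, and $a(F)\le q$. Together with (ii), this proves (iii). □

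**Remark 10** Let $F\subset\mathbb R^{2m}$ be the product of $m$ unit discs. Products of regular polygons give $M(t)=O(t^{-1/2})$, and a planar section gives the reverse bound. So $a(F)=1/2$.

On the other hand, $\Delta_t$ is the maximum of the corresponding quantities in the factors. Each factor of $(1+t)F$ is a hyperbolic disc of area $O(t^{-1/2})$, and its boundary contains $ct^{-1/2}$ points that are $2$-separated. Thus $N(t)$ is of order $t^{-m/2}$, and $e(F)=m/2$.

For $m=2$, every family of projections with common fixed point set $F$ admits weights giving any Hölder exponent above $3/2$. By Theorem 8, some regular family of firmly nonexpansive mappings with the same $F$ admits no exponent below $2$. No such gap exists for $d\le3$. In those dimensions the numbers of flags and facets of a polytope are comparable, so $a=e$ by [13, Theorem 1] in its version for upper limits.

For $m=4$, Theorem 9(i) gives $\pi\le3/2<2=e(F)$ for every regular family. So the last assertion of Theorem 8 fails in dimension eight.

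**Remark 11** Slowly decreasing weights are essential. Let the $T_k$ be projections onto half-spaces $H_k$, and let $a(F)>0$. Consider the $W$-mapping of [1], defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\xi_kT_kU_{n,k+1}+(1-\xi_k)I,\qquad W=\lim_nU_{n,1},$$

with $0<\xi_k\le\rho<1$. Since $\|x-U_{n,k}x\|\le\xi_k(\|A_kx\|+\|x-U_{n,k+1}x\|)$, we have $\|x-Wx\|\le\sum_k\rho^k\|A_kx\|$. This is $O(\rho^n)$ on $C\cap H_1\cap\cdots\cap H_n$.

A Hölder error bound for $W$ would therefore give $M(t)=O(\log(1/t))$, contrary to $a(F)>0$. The same argument applies to $L$ with geometric weights. By Theorem 9, polynomial weights and a suitable order do give such a bound. This supplies a further reason for the proposal in [1] to use $L_n$ in place of $W$-mappings.

Finally, we return to algorithm (3). Here the origin need not belong to $F$. Once the error bound is available, the argument is of the kind used in [1, 2, 9].

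**Theorem 12** *Let $\mathcal T$ be regular for $F$ and let $q>e(F)$. If all $T_k$ are of gradient type, $q>a(F)$ suffices. There are an order of $\mathcal T$ and weights $\omega_k$ with the following property. Let*

$$\alpha_n=(n+1)^{-\mu},\qquad\beta_n=(n+1)^{-\nu},\qquad0<(1+q)\mu<\nu,\qquad\mu+\nu<\tfrac12.$$

*Then, for every nonexpansive $S:C\to C$ and every $x_1\in C$, the sequence (3) converges to the minimum norm solution $x^*$ of (1).*

**Proof:** The solution set of (1) is $Fix(P_FS)$, which is nonempty, closed and convex. So $x^*$ is well defined. By Theorem 7 or 9 and Lemma 6, choose an order and weights with $\omega_n=O(1/n)$ such that, for large $n$,

$$\|x-L_nx\|\ge c\operatorname{dist}(x,F)^{1+q}\quad\text{if }x\in C,\ \operatorname{dist}(x,F)\ge n^{-1/q}.\tag{15}$$

*Step 1. Reduction to the implicit scheme.*

Write (3) as $x_{n+1}=G_nx_n$. The mapping $G_n$ is a $(1-\alpha_n\beta_n)$-contraction. Let $z_n$ be its fixed point. Since $\sup_{x\in C}\|G_nx-G_{n-1}x\|=O(1/n)$,

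$$\|z_n-z_{n-1}\|=O\Big(\frac1{n\alpha_n\beta_n}\Big)=o(\alpha_n\beta_n).$$

Also

$$\|x_{n+1}-z_n\|\le(1-\alpha_n\beta_n)\|x_n-z_{n-1}\|+\|z_n-z_{n-1}\|.$$

Lemma 2 shows that $x_{n+1}-z_n\to0$.

*Step 2. We have $\operatorname{dist}(z_n,F)=o(\alpha_n)$.*

For all $y\in C$, the characterization of $P_C$ gives

$$\big\langle(1-\beta_n)(I-L_n)z_n+\beta_n(1-\alpha_n)(I-S)z_n+\alpha_n\beta_nz_n,\ z_n-y\big\rangle\le0.\tag{16}$$

Take for $y$ the centre of a ball of radius $r$ in $F$. As in (9), $\langle(I-L_n)z_n,z_n-y\rangle\ge r\|z_n-L_nz_n\|$. Hence $\|z_n-L_nz_n\|=O(\beta_n)$. By (15),

$$\operatorname{dist}(z_n,F)\le\max\{n^{-1/q},\,c\beta_n^{1/(1+q)}\}=o(\alpha_n).$$

*Step 3. We have $z_n\to x^*$.*

For $y\in F$, the first term in (16) contributes a nonnegative amount. Therefore

$$\langle(1-\alpha_n)(I-S)z_n+\alpha_nz_n,\ z_n-y\rangle\le0.$$

Together with Step 2, this shows that every cluster point $\bar z$ of $\{z_n\}$ solves (1). Now take $y=x^*$. The monotonicity of $I-S$ and (1) give

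$$\alpha_n\langle z_n,z_n-x^*\rangle\le(1-\alpha_n)\langle(I-S)x^*,x^*-z_n\rangle\le\|x^*-Sx^*\|\operatorname{dist}(z_n,F).$$

Dividing by $\alpha_n$ and using Step 2, we get $\|\bar z\|\le\|x^*\|$. Hence $\bar z=x^*$. Since $C$ is compact, $z_n\to x^*$, and so $x_n\to x^*$. □
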